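# The Limits of Pseudo-Loss: Minimax Offline Policy Optimization with Continuous Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline policy optimization with continuous actions, where the benchmark is an infinite class of smoothed policies. Wang, Krishnamurthy and Slivkins (2024) discretize the class at one scale and apply a union bound. We show that no multi-scale method does better when coverage is measured by their pseudo-loss, the first moment of the inverse logging density. More generally, we determine the minimax excess risk up to universal constants, for every moment $q\in[1,\infty]$ and every entropy bound that grows at least logarithmically. The rate is governed by the $L_q$ norm of a Dudley entropy sum with *random signs*. It is attained with one oracle call, and only the comparator needs to be covered. The lower bound holds against all algorithms, even if every policy is covered.

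## 1 INTRODUCTION

In offline policy optimization (OPO), a learner chooses a policy from data logged by another policy. Pessimistic algorithms compete with any policy that the data covers well. Wang et al. (2024) made pessimism oracle-efficient through a measure of coverage called *pseudo-loss*. They treat continuous actions by rounding each policy to $K$ surrogate actions and spreading each action uniformly over a window of width $H$. They then choose $K$ to balance the rounding error against a union bound. If the rounded class has $e^{O(K)}$ policies, this gives excess risk of order $N^{-1/3}$ from $N$ samples. With full feedback, chaining across scales gives $N^{-1/2}$ for a class of this size. We ask how much of this gap can be closed.

Under pseudo-loss coverage, none of it can. Discretizing once is minimax optimal for every growth rate of the class that is at least logarithmic. The obstruction lies at the edges of the window. A thin strip of rarely logged actions adds little to the pseudo-loss, but it can hold the entire difference between two nearby policies.

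Higher moments of the inverse logging density limit such strips, and we determine how much each moment helps. If the $q$-th moment is bounded and the entropy grows as $K^p$, the rate depends on $p+1/q$. It is $N^{-1/2}$ when this sum is below one, and $N^{-1/(1+p+1/q)}$ when it is above one. These are special cases of one formula (Theorem 1), which also gives the correct logarithmic factors.

The upper and lower bounds share one explanation: *a single context can be difficult at about $q$ scales, and no more.* The upper bound uses a chaining argument adapted to the logging policy, in which each context pays for $O(q)$ links. The lower bound hides a separate signal at each scale and assigns at most $\lceil q\rceil$ scales to each context.

Proofs are deferred to the appendix.

### 1.1 Related work

Smoothed benchmarks are due to Krishnamurthy et al. (2020), who give matching online bounds for finite classes. Kallus and Zhou (2018) use kernels to evaluate unsmoothed policies, which requires regularity of the loss. We assume no such regularity.

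**Pessimistic OPO** goes back to Swaminathan and Joachims (2015), whose bound uses a cover at one scale. Jin et al. (2022) treat finitely many actions through the Natarajan dimension. Gabbianelli et al. (2024) remove the dependence of Wang et al. (2024) on the smallest logging probability, using implicit exploration (Neu, 2015). Sakhi et al. (2024) and Ryu et al. (2025) obtain second-order refinements. The last three papers rely on union bounds or PAC-Bayes bounds. At $q=1$ our estimator is implicit exploration, and our upper bound is an easy extension of Gabbianelli et al. (2024). Our contribution in that case is the lower bound.

**Entropy-based rates** for policy learning are known when importance weights are uniformly bounded (Bibaut et al., 2021). Our exponent $1/(1+p)$ at $q=\infty$ is the familiar one for set-indexed empirical processes (Han, 2021). Han and Wellner (2019) show that moments and entropy jointly determine the rate of least squares. We are not aware of earlier minimax rates for infinite smoothed classes under moment conditions on coverage.

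We borrow three tools: the interpolation norm of Montgomery-Smith (1990) and Hitczenko (1993), search by doubling and then bisecting (Bentley and Yao, 1976), and the second-moment method for mixtures (Ingster and Suslina, 2003).

## 2 PRELIMINARIES

**OPO with smoothed policies.** The action space is $[0,1]$. Pairs $(x_i,\ell_i)$ of a context and a loss function $\ell_i:[0,1]\to[0,1]$ are drawn i.i.d. from an unknown distribution $\mathcal D$. Action $a_i$ is drawn from a known positive density $\mu(\cdot\mid x_i)$. The learner observes $(x_i,a_i,\ell_i(a_i))$ for $i\le N$. The risk of a policy is $R(\pi)=\mathbb E_{(x,\ell)\sim\mathcal D,\,a\sim\pi(\cdot\mid x)}[\ell(a)]$.

Fix a bandwidth $H\in(0,1/4]$. A *base class* $\mathcal G$ is a set of measurable maps from contexts to $[H/2,1-H/2]$. Each $g\in\mathcal G$ defines the smoothed policy
$$\pi_g(a\mid x)=\mathbf 1\{|a-g(x)|\le H/2\}/H .$$
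The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants unless stated otherwise.

**Coverage.** For $q\in[1,\infty)$ let
$$\mathrm{PL}_q(\pi)=\Big(\mathbb E_{x,\,a\sim\pi(\cdot\mid x)}\big[\mu(a\mid x)^{-q}\big]\Big)^{1/q},$$
and let $\mathrm{PL}_\infty(\pi)$ be the corresponding essential supremum of $1/\mu$. The pseudo-loss of Wang et al. (2024) is $\mathrm{PL}_1$. By Jensen's inequality, $\mathrm{PL}_q(\pi_g)\ge H$. When $q=\infty$, we read $y^{1/q}$ as $1$ for all $y\ge0$.

**Entropy profile.** Let $1\le E_0\le E_1\le\cdots$. We say that $\mathcal G$ has *profile* $E$ if, for each $j\ge0$, it has a partition into at most $e^{E_j}$ cells of sup-norm diameter at most $2^{-j}H$. We call this the level-$j$ partition. For example, rounding to $K=2^j/H$ surrogate actions gives such a partition with $|\Pi_{K,H}|$ cells, where $\Pi_{K,H}$ is the rounded and smoothed class.

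**Known approach: discretize once.** Let $\delta=\inf_{x,a}\mu(a\mid x)$. At constant confidence, Wang et al. (2024, Appendix A.7) bound the excess risk by a constant times
$$\frac1{HK}+\sqrt{\frac{\ln|\Pi_{K,H}|}{NH\delta}}+\frac{\ln|\Pi_{K,H}|}{NH\delta}. \tag{1}$$
Against a comparator that lies in the rounded class, its pseudo-loss replaces $1/\delta$ under the square root. If $\ln|\Pi_{K,H}|\asymp K$, the best $K$ in (1) gives $(N\delta H^2)^{-1/3}$.

**Minimax risk.** For a coverage level $C$, define
$$\mathfrak R_q=\sup_{\mathcal G,\,\mu}\ \inf_{\widehat\pi}\ \sup_{\mathcal D}\ \sup_{g\in\mathcal G:\ \mathrm{PL}_q(\pi_g)\le C}\ \big(\mathbb E[R(\widehat\pi)]-R(\pi_g)\big).$$
The outer supremum ranges over context spaces, classes with profile $E$, and logging policies. The infimum ranges over all randomized algorithms, which may output any policy, smoothed or not.

## 3 THE MINIMAX RATE

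**Definition 1.** For a finite sequence $y$, let
$$\|y\|_{(q)}=\max\Big\{\sum_j|y_j|\sqrt{v_j}\ :\ 0\le v_j\le1,\ \sum_jv_j\le q\Big\}.$$
With $\lambda=1-1/q$ and $E_{-1}=0$, define
$$\Gamma_q(J)=\|(y_0,\dots,y_J)\|_{(q)},\qquad y_j=\sqrt{2^{-\lambda j}(E_j-E_{j-1})}.$$

**Remark 1.** The norm $\|\cdot\|_{(q)}$ is the $\ell_2$ norm at $q=1$ and the $\ell_1$ norm at $q=\infty$. Hitczenko (1993) shows that $\|y\|_{(q)}\asymp\|\sum_j\sigma_jy_j\|_{L_q}$ for independent uniform signs $\sigma_j$. Ordinary chaining leads to the Dudley-type sum $\sum_jy_j$. Thus $\Gamma_q$ is that sum with random signs, measured in the same $L_q$ norm as the coverage. Our proofs do not use this equivalence.

**Theorem 1.** *Let $q\in[1,\infty]$, $C\ge16H$, and $E_j\ge30(j+1)$ for all $j$. For every $N\geq 1$,*
$$\mathfrak R_q\ \asymp\ \min\Big\{1,\ \inf_{J\ge0}\Big(2^{-J}+\Gamma_q(J)\sqrt{\tfrac{C}{NH}}\Big)\Big\}.$$
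*The constants do not depend on $q$, $E$, $H$, $C$ or $N$.*

Both conditions are mild. Coverage is never below $H$, and the constant policies alone force $E_j\gtrsim j+1$.

**Corollary 2 (pseudo-loss).** *Since $\Gamma_1(J)=\sqrt{E_J}$, under the conditions of Theorem 1,*
$$\mathfrak R_1\asymp\min\Big\{1,\ \inf_{K=2^J/H}\Big(\frac1{HK}+\sqrt{\frac{C\,E_J}{NH}}\Big)\Big\}.$$

So the first two terms of (1), with the comparator's pseudo-loss in place of $1/\delta$, are both attainable and optimal.

**Corollary 3.** *Assume the conditions of Theorem 1, and let $n=NH/(Cd)\ge2$.*

*(a) If $E_j=d(j+1)$, then $\mathfrak R_q\asymp\sqrt{\min\{\ln n,\ 1/\lambda\}/n}$.*

*(b) If $E_j=d\,2^{pj}$ with $p>0$, then $\mathfrak R_q$ has the following order, with constants depending on $p$ and $q$.*

| Regime | $\mathfrak R_q$ |
|---|---|
| $p+1/q<1$ | $n^{-1/2}$ |
| $p+1/q=1$ and $q<\infty$ | $n^{-1/2}\sqrt{\ln n}$ |
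| $p=1$ and $q=\infty$ | $n^{-1/2}\ln n$ |
| $p+1/q>1$ | $n^{-1/(1+p+1/q)}$ |

The case $\ln|\Pi_{K,H}|\asymp K$ has $p=1$ and $n\asymp NH^2/C$. The rate is $n^{-1/3}$ under pseudo-loss and $n^{-q/(2q+1)}$ for finite $q$. With $q=\infty$ and $C=1/\delta$, the cube root obtained from (1) improves to $n^{-1/2}\ln n$. In the second row of the table, ordinary chaining would lose a factor of $\sqrt{\ln n}$.

## 4 UPPER BOUND

Fix $J\ge0$, and set $\epsilon=2^{-J}$ and $\gamma=\epsilon^{1/q}/C$. Take one representative from each level-$J$ cell and round its values down to the grid $H/2+\epsilon H\mathbb Z$. The resulting family $\widetilde{\mathcal G}$ uses at most $2^J/H$ surrogate actions.

Define a discount $\theta$ and a weight $W$ by
$$\theta(x,a)=\frac{\gamma^q}{\gamma^q+\mu(a\mid x)^q},\qquad W(x,a)=\frac{1-\theta(x,a)}{\mu(a\mid x)},$$
with $\theta=\mathbf 1\{\mu<\gamma\}$ when $q=\infty$. The algorithm returns the policy $\widehat\pi$ that minimizes
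$$\widehat R(\pi)=1-\frac1N\sum_{i=1}^N\pi(a_i\mid x_i)\,W(x_i,a_i)\,(1-\ell_i(a_i)) \tag{2}$$
over $\{\pi_g:g\in\widetilde{\mathcal G}\}$.

### 4.1 The discount implements pessimism

Let $r(x,a)=\mathbb E[1-\ell(a)\mid x]$. Then $\mathbb E\widehat R(\pi)=R(\pi)+B(\pi)$, where
$$B(\pi)=\mathbb E_{x,\,a\sim\pi(\cdot\mid x)}[\theta(x,a)\,r(x,a)]\ge0 .$$
For finite $q$ we have $B(\pi)\le\epsilon\,(\mathrm{PL}_q(\pi)/C)^q$. For $q=\infty$ we have $B(\pi)=0$ whenever $\mathrm{PL}_\infty(\pi)\le C$. The next lemma shows that each policy's bias absorbs its own fluctuations.

**Lemma 4.** *Suppose $N\ge C\,\Gamma_q(J)^2/(H\epsilon^2)$. For any $u\ge1$, with probability at least $1-e^{-u}$, every $g\in\widetilde{\mathcal G}$ satisfies*
$$R(\pi_g)-O(u\epsilon)\ \le\ \widehat R(\pi_g)\ \le\ R(\pi_g)+2B(\pi_g)+O(u\epsilon).$$

### 4.2 Oracle-efficient implementation

The objective (2) is linear in $\pi$. It is therefore minimized by one call to a cost-sensitive classification oracle for $\widetilde{\mathcal G}$, with the nonnegative costs
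$$\tilde a\ \mapsto\ \mathbf 1\{|\tilde a-a_i|>H/2\}\,W(x_i,a_i)\,(1-\ell_i(a_i)).$$
Chaining appears only in the analysis.

### 4.3 Performance guarantee

**Theorem 5.** *Suppose $N\ge C\,\Gamma_q(J)^2/(H\epsilon^2)$. For any $u\ge1$, with probability at least $1-e^{-u}$,*
$$R(\widehat\pi)\le\inf_{g\in\mathcal G}\{R(\pi_g)+2B(\pi_g)\}+O(u\epsilon).$$
*In particular, $\mathbb E[R(\widehat\pi)]-R(\pi_g)\lesssim\epsilon$ for every $g\in\mathcal G$ with $\mathrm{PL}_q(\pi_g)\le C$.*

## 5 LOWER BOUNDS

**Theorem 6.** *Assume the conditions of Theorem 1. Let $\epsilon=2^{-J}$ and $N\le C\,\Gamma_q(J)^2/(H\epsilon^2)$. There are a finite class $\mathcal G$ with profile $E$, a context distribution and a logging policy such that:*

1. *Every $g\in\mathcal G$ has $\mathrm{PL}_q(\pi_g)\le C$.*
2. *For every algorithm, some conditional distribution of the losses gives $\mathbb E[R(\widehat\pi)]-\min_{g\in\mathcal G}R(\pi_g)\gtrsim\epsilon$.*

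In the construction, a hidden index determines the binary digits of the window's right edge. The logging density is low near every possible position of that edge. Each digit used in a context doubles the number of possible positions. A context can therefore use about $q$ digits, since a factor $2^q$ in $\mathrm{PL}_q^q$ is only a factor $2$ in $\mathrm{PL}_q$.

**Remark 2.** The inverse probability weighted loss of $\pi_g$ has variance at most $\mathrm{PL}_1(\pi_g)/H$. The hard instances thus have variance at most $C/H$ for every policy. So guarantees in terms of this variance, such as empirical Bernstein bounds, cannot be improved by chaining either.

The classes in Theorem 6 are built for the purpose. Familiar classes show the same effect, against algorithms whose output has density at most $2/H$. This includes every algorithm that outputs a smoothed policy, inside or outside the class.

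**Proposition 7.** *Let $C\ge16H$. For each class below and each such algorithm, there is an instance with a comparator satisfying $\mathrm{PL}_q\le C$ on which the expected excess risk is as follows.*

*(a) For the $1$-Lipschitz base policies on $[0,1]^p$, it is $\gtrsim n^{-1/(1+p+1/q)}$, where $n=NH^{p+1}/C\ge1$.*

*(b) For the affine base policies on the unit disc and $q=1$, it is $\gtrsim\sqrt{(\ln n)/n}$, where $n=NH/C\ge2$.*

These classes have the standard profiles $E_j=O_p((2^j/H)^p)$ and $E_j=O(j+\ln(1/H))$. By Theorem 5, part (a) is tight for finite $q$, and part (b) is tight for fixed $H$.

## 6 DISCUSSION

The value of chaining for smoothed policies depends on how coverage is measured. Under pseudo-loss it has no worst-case value, and a single discretization is the right method. Any higher moment improves the rate. It removes the logarithmic factor for parametric classes and gives a polynomial gain for classes of polynomial entropy. In all cases, one oracle call and coverage of the comparator alone suffice for the optimal rate.

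**Limitations.** Theorem 1 concerns the hardest class with a given profile, and a particular class may be easier. The upper bound takes $q$, $C$ and $J$ as hyper-parameters. It covers deterministic base policies, scalar actions, and uniform windows that stay inside $[0,1]$. Its proof uses the order of the real line, and we do not know the corresponding formula for multi-dimensional actions.

# APPENDIX

## A Theoretical analysis

We use Bernstein's inequality in the following form. Let $\phi$ be a bounded function of one observation, and let $s>0$. With probability at least $1-2e^{-s}$, the sample mean of $\phi$ is within $O\big(\sqrt{s\,\mathbb E\phi^2/N}+s\|\phi\|_\infty/N\big)$ of $\mathbb E\phi$.

### A.1 Two auxiliary lemmas

Both bounds use only the levels at which the entropy doubles. Fix $J$ and let $j_0=0$. Let $j_{k+1}$ be the first $j\le J$ with $E_j\ge2E_{j_k}$. Stop at $j_m$ when there is no such $j$, and put $j_{m+1}=J+1$. Then, for $0\le k\le m$,
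$$E_j<2E_{j_k}\ \text{ for } j<j_{k+1},\qquad\qquad \sum_{i\le k}E_{j_i}\le2E_{j_k}. \tag{3}$$
Write $b_k=\sqrt{2^{-\lambda j_k}E_{j_k}}$.

**Lemma 8.** $\|b\|_{(q)}\asymp\Gamma_q(J)$.

*Proof.* The map $\|\cdot\|_{(q)}$ is the support function of $\{s:\|s\|_\infty\le1,\ \|s\|_2\le\sqrt q\}$. It is therefore a norm. It is monotone in the absolute values of the coordinates and is unchanged by permutations or by inserting zeros. Also, $\|y\|_2\le\|y\|_{(q)}\le\sqrt q\,\|y\|_2$.

For $q\le2$ it suffices to compare $\ell_2$ norms. By (3), $\sum_{j_k\le j<j_{k+1}}y_j^2\le2b_k^2$. Conversely, $y_0=b_0$, and for $k\ge1$,
$$\sum_{j_{k-1}<j\le j_k}y_j^2\ge2^{-\lambda j_k}(E_{j_k}-E_{j_{k-1}})\ge b_k^2/2 .$$

For $q>2$ we have $\lambda\ge1/2$. Hence
$$b_k\le\sum_{j\le j_k}2^{-(j_k-j)/4}y_j,\qquad\qquad y_j\le\sqrt2\cdot2^{-(j-j_k)/4}\,b_k\quad(j_k\le j<j_{k+1}).$$
Place $b_k$ at position $j_k$, with zeros elsewhere. Each sequence is then dominated by a geometrically weighted sum of shifts of the other. The triangle inequality gives the claim. ∎

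The next lemma follows a shrinking interval using few large steps.

**Lemma 9.** *Let $\Omega:[z_*,1]\to[0,\infty)$ be continuous and nondecreasing, with $\Omega(z_*)=0$. Let $I_0\supseteq\dots\supseteq I_m=\{t\}$ be closed intervals in $[z_*,1]$, and put $T=\Omega(t)$ and $z_{-1}=z_*$. There is a rule that chooses $z_k\in I_k$ using only $\Omega,I_0,\dots,I_k$, such that the costs $\delta_k=|\Omega(z_k)-\Omega(z_{k-1})|$ satisfy*
$$\delta_k^{1/q}\le2\,T^{1/q},\qquad\sum_k\delta_k^{1/q}\le8q\,T^{1/q}.$$

*Proof.* If $z_{k-1}\in I_k$, set $z_k=z_{k-1}$. Otherwise write $\Omega(I_k)=[l,h]$, and *move* to the leftmost point of $I_k$ at which $\Omega$ equals $\min\{2l,(l+h)/2\}$. Since $l\le T$, all values $\Omega(z_k)$ lie in $[0,2T]$. This gives the first bound. The second is trivial for $q=\infty$, so let $q<\infty$.

Call a move *doubling* if $h>3l$, and *bisecting* otherwise. The intervals are nested, so all doubling moves precede all bisecting moves. After a move to $z$, the interval at the next move lies on one side of $z$. Its image $[l',h']$ is therefore contained in $[l,\Omega(z)]$ or in $[\Omega(z),h]$.

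If two consecutive moves are doubling, the first option would give $h'\le2l\le3l'$, a contradiction. Hence $l'\ge2l$. A doubling move costs at most twice its own value of $l$. Listed from last to first, the costs of the doubling moves are thus at most $2T,T,T/2,\dots$.

The first bisecting move costs at most $2T$, and its image has length $h-l\le2l\le2T$. After any bisecting move, both the next cost and the next length are at most half the current length. So the costs of the bisecting moves are also at most $2T,T,T/2,\dots$.

Since $1-2^{-1/q}\ge1/(2q)$, we obtain $\sum_k\delta_k^{1/q}\le2(2T)^{1/q}/(1-2^{-1/q})\le8q\,T^{1/q}$. ∎

### A.2 Proof of Lemma 4

**Partitions.** For $j\le J$, the number $2^{-j}H$ is a multiple of the grid spacing. Rounding down therefore preserves the bound $2^{-j}H$ on diameters. So $\widetilde{\mathcal G}$, indexed by the representatives, inherits the level-$j$ partitions, and its level-$J$ cells are singletons.

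Let $\mathcal P_k$ be the common refinement of the partitions at levels $j_1-1,\dots,j_{k+1}-1$. These partitions are nested, and $\ln|\mathcal P_k|\le4E_{j_k}$ by (3). Cells of $\mathcal P_k$ have diameter at most $2\cdot2^{-j_{k+1}}H\le H$. Cells of $\mathcal P_m$ are singletons.

**Links.** Fix $g\in\widetilde{\mathcal G}$, let $A_k\in\mathcal P_k$ be its cell, and write $B=B(\pi_g)$. For a context $x$, let $z_*(x)$ be the midpoint of the smallest interval containing $\{g'(x):g'\in A_0\}$. This point lies in the window of every $g'\in A_0$. We split the window of $g$ at $z_*(x)$ and treat the right part. The left part is symmetric.

Let $I_k(x)$ be the smallest closed interval containing $\{g'(x)+H/2:g'\in A_k\}$. Define
$$\Omega_x(z)=\frac1H\int_{z_*(x)}^z\theta(x,a)\,r(x,a)\,da .$$
Lemma 9 gives points $z_k(x)$ and costs $\delta_k(x)$, with $z_m(x)=g(x)+H/2$. The contribution of the right part to a summand of (2) is almost surely $\sum_{k=0}^m\phi_k$, where
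$$\phi_k=\frac1H\big(\mathbf 1\{a<z_k(x)\}-\mathbf 1\{a<z_{k-1}(x)\}\big)\,W(x,a)\,(1-\ell(a)).$$
The function $\phi_k$ does not depend on the sample, and it depends on $g$ only through $A_k$. Moreover, $|z_k(x)-z_{k-1}(x)|\le2\cdot2^{-j_k}H$. For $k\ge1$ this holds because both points lie in $I_{k-1}(x)$. For $k=0$ it holds because $I_0(x)\subseteq[z_*(x),z_*(x)+H]$.

**Variances.** For finite $q$,
$$W=\frac{\mu^{q-1}}{\gamma^q+\mu^q}\le(\gamma^q+\mu^q)^{-1/q}=\frac{\theta^{1/q}}{\gamma}.$$
The bound $W\le\theta^{1/q}/\gamma$ also holds for $q=\infty$. Hence $|\phi_k|\le1/(H\gamma)$. We also have $\mu W\le1$ and $\mathbb E[(1-\ell(a))^2\mid x]\le r\le r^{1/q}$. Hölder's inequality then gives
$$\mathbb E\phi_k^2\le\frac1{H\gamma}\,\mathbb E_x\Big|\frac1H\int_{z_{k-1}(x)}^{z_k(x)}(\theta r)^{1/q}\,da\Big|\le\frac{2\cdot2^{-\lambda j_k}\,v_k}{H\gamma},\qquad v_k:=\mathbb E_x\big[\delta_k(x)^{1/q}\big].$$

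Since $\mathbb E_x[\Omega_x(z_m(x))]\le B$, Lemma 9 and Jensen's inequality give $v_k\le2B^{1/q}$ and $\sum_kv_k\le8qB^{1/q}$. By Definition 1 and Lemma 8,
$$\sum_kb_k\sqrt{v_k}\le\sqrt{8B^{1/q}}\;\|b\|_{(q)}\lesssim\sqrt{B^{1/q}}\;\Gamma_q(J). \tag{4}$$

**Union bound.** Apply Bernstein's inequality with $s=7uE_{j_k}$ to the $k$-th link, for every cell of $\mathcal P_k$ and both sides of the window. The total failure probability is at most
$$4\sum_ke^{-3uE_{j_k}}\le4\sum_ke^{-3u2^k}\le e^{-u}.$$
On the remaining event, (3) and (4) give, for all $g\in\widetilde{\mathcal G}$,
$$|\widehat R(\pi_g)-R(\pi_g)-B|\ \lesssim\ \Gamma_q(J)\sqrt{\frac{uB^{1/q}}{NH\gamma}}+\frac{uE_J}{NH\gamma}.$$

Recall that $\gamma=\epsilon^{1/q}/C$ and $C\,\Gamma_q(J)^2/(NH)\le\epsilon^2$. The first term is at most
$$\epsilon\sqrt{u\,(B/\epsilon)^{1/q}}\le\sqrt u\,\epsilon+\sqrt{u\epsilon B}.$$
Next, $\Gamma_q(J)^2\ge\sum_jy_j^2\ge\epsilon^\lambda E_J$, so the second term is at most $u\epsilon^{2-\lambda-1/q}=u\epsilon$. By the AM-GM inequality, the deviation is at most $B+O(u\epsilon)$. ∎

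### A.3 Proof of Theorem 5

Each $g\in\mathcal G$ is within $2\epsilon H$ of some $\tilde g\in\widetilde{\mathcal G}$. In every context, $\pi_g$ and $\pi_{\tilde g}$ are then within $2\epsilon$ in total variation. Both $R$ and $B$ average functions with values in $[0,1]$, so each changes by at most $2\epsilon$. By Lemma 4,
$$R(\widehat\pi)\le\widehat R(\widehat\pi)+O(u\epsilon)\le\widehat R(\pi_{\tilde g})+O(u\epsilon)\le R(\pi_g)+2B(\pi_g)+O(u\epsilon).$$
If $\mathrm{PL}_q(\pi_g)\le C$, then $B(\pi_g)\le\epsilon$. Integrating the tail bound over $u$ gives the bound in expectation. ∎

### A.4 Proof of Theorem 6

For $0\le k\le m$, put $\eta_k=2^{-j_k-2}$ and $M_k=\lfloor e^{E_{j_k}/2}\rfloor$. Since $E_j\ge30(j+1)$, we have $\ln M_k\ge\max\{E_{j_k}/4,\ 14(j_k+1)\}$. In particular,
$$\sqrt2\,M_k^{-1/4}\le\eta_k/4. \tag{5}$$

**Assigning scales to contexts.** Let $\Lambda=\|b\|_{(q)}$, and let $v^*$ attain this maximum in Definition 1. Set $v_k=\frac12v_k^*+\frac12b_k^2/\|b\|_2^2$. Then $0<v_k\le1$ and $\sum_kv_k\le q$. Also,
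$$\sum_kb_k\sqrt{v_k}\ge\Lambda/\sqrt2,\qquad\qquad b_k/\sqrt{v_k}\le\sqrt2\,\|b\|_2\le\sqrt2\,\Lambda. \tag{6}$$
Lay half-open intervals of lengths $v_0,\dots,v_m$ end to end. Let $S$ be the set of indices whose intervals meet $U+\mathbb Z$, where $U$ is uniform on $[0,1)$. Then $\Pr[k\in S]=v_k$ and $|S|\le\lceil q\rceil$.

**Contexts and policies.** Policies are indexed by $w\in\prod_{k=0}^m[M_k]$. A context $x$ consists of $S$ and, independently, one independent fair bit for every possible prefix $w_{\le k}=(w_0,\dots,w_k)$. Write $\xi_k^w\in\{0,1\}$ for the bit at $w_{\le k}$, and put $\sigma_k^w=2\xi_k^w-1$. Define
$$t_w(x)=\sum_{k\in S}\eta_k\xi_k^w\in[0,1/2),\qquad g_w(x)=\tfrac12+H\,t_w(x).$$

To obtain the level-$j$ partition, group the indices $w$ by their coordinates $w_k$ with $j_k\le j$. By (3) there are at most $e^{E_j}$ groups, and each has diameter at most $2^{-j-2}H$. So the class has profile $E$. If $1/H$ is a power of two, rounding to $K=2^j/H$ equal bins, closed on the left, is constant on each group. In that case $\ln|\Pi_{K,H}|\le E_j$ as well.

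From now on we write actions as $a=\frac12+\frac H2+Hz$. The policy $\pi_{g_w}$ draws $z$ uniformly from $[t_w-1,t_w]$.

**Logging policy.** For $k\in S$, let
$$t^w_{<k}=\sum_{i\in S,\,i<k}\eta_i\xi_i^w,\qquad I_k^w=[t^w_{<k},\ t^w_{<k}+2\eta_k).$$
Then $I_k^w$ is the dyadic interval of length $2\eta_k$ that contains $t_w$. Let $Z_k$ be the union of the intervals $I_k^w$ over all values of the bits. This set depends only on $S$. If $k$ is the $\rho$-th smallest element of $S$, then $Z_k$ has length at most $2^\rho\eta_k$.

For $z\in[-1,1/2]$, set $\mu(a\mid x)=8\eta_k^{1/q}/C$, where $k$ is the largest element of $S$ with $z\in Z_k$. If there is no such $k$, set $\mu(a\mid x)=8/C$. This uses probability at most $12H/C\le3/4$. Spread the remainder uniformly over the other actions. Note that $\mu$ depends on $x$ only through $S$.

For finite $q$,
$$\mathrm{PL}_q(\pi_{g_w})^q\le(C/8)^q\,\mathbb E\Big[1+\sum_{\rho=1}^{|S|}2^\rho\Big]\le(C/8)^q\,2^{q+2}\le C^q .$$
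For $q=\infty$, we have $\mathrm{PL}_\infty(\pi_{g_w})=C/8$. This proves part 1.

**Losses.** In instance $w$, the loss of an action is Bernoulli with mean $\frac12-f_w(x,z)$, where
$$f_w(x,z)=\sum_{k\in S}\Delta_k\,\sigma_k^w\,\mathbf 1\{z\in I_k^w\},\qquad\Delta_k=\frac{\tau\epsilon\,b_k}{\Lambda\,\eta_k\sqrt{v_k}}.$$
Here $\tau\le1/32$ is a universal constant, fixed below. By (6) and $\sum_k1/\eta_k\le8/\epsilon$, we have $\sum_k\Delta_k\le8\sqrt2\,\tau<1/2$. So the means are valid. Also by (6),
$$G:=\sum_kv_k\eta_k\Delta_k\ge\tau\epsilon/\sqrt2 .$$

The window of $g_w$ meets $I_k^w$ in an interval of length $t_w-t^w_{<k}$. Therefore, in instance $w$,
$$\tfrac12-R(\pi_{g_w})=\sum_k\Delta_k\,\mathbb E\big[\mathbf 1\{k\in S\}\,\sigma_k^w\,(t_w-t^w_{<k})\big]=G/2. \tag{7}$$

**Likelihood ratios.** Let $\mathbb E_0$ refer to the instance with $f=0$. The likelihood ratio of the sample under instance $w$ is
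$$L_w=\prod_{i=1}^N\big(1+2f_w(x_i,z_i)(1-2\ell_i(a_i))\big).$$
Hence $\mathbb E_0[L_wL_{w'}]=(1+4\,\mathbb E_{x,\,a\sim\mu}[f_wf_{w'}])^N$.

Given $S$ and the logged action, the bits remain independent and fair. Consider the product of term $k$ of $f_w$ and term $k'$ of $f_{w'}$, say with $k\ge k'$. Given $S$, both intervals depend only on bits at prefixes shorter than $w_{\le k}$. Unless $w_{\le k}=w'_{\le k'}$, the sign $\sigma_k^w$ is independent of the rest of the product, which then has mean zero.

So only common prefixes contribute. We have $\mu\le8\eta_k^{1/q}/C$ on $I_k^w$. The contribution of a common prefix $w_{\le k}$ to $4N\,\mathbb E[f_wf_{w'}]$ is thus nonnegative and at most
$$4N\Delta_k^2\cdot v_k\cdot2\eta_kH\cdot\frac{8\eta_k^{1/q}}C=64\tau^2\,\frac{NH\epsilon^2}{C\Lambda^2}\,b_k^2\,\eta_k^{-\lambda}\le256\,\tau^2\,\frac{\Gamma_q(J)^2}{\Lambda^2}\,E_{j_k}.$$
By Lemma 8, a small enough universal $\tau$ makes this at most $E_{j_k}/8\le\frac12\ln M_k$. Therefore
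$$\mathbb E_0[L_wL_{w'}]\le\prod_{k:\ w_{\le k}=w'_{\le k}}M_k^{1/2}.$$

Let $w,w'$ be independent and uniform. They agree through index $k'$ with probability $\prod_{i\le k'}M_i^{-1}$. Summing over the last index of their common prefix gives
$$\mathbb E_{w,w'}\big[\mathbf 1\{w_{\le k}=w'_{\le k}\}\,\mathbb E_0[L_wL_{w'}]\big]\le\sum_{k'\ge k}\ \prod_{i\le k'}M_i^{-1/2}\le2M_k^{-1/2}. \tag{8}$$

**The learner's gain.** We include the learner's internal randomness in $\mathbb E_0$. Let $x$ be a fresh context, independent of the sample. For $k\in S$ and a dyadic interval $I\subseteq[0,1/2)$ of length $2\eta_k$, define
$$F_{k,I}=\mathbb E_w\big[L_w\,\sigma_k^w(x)\,\mathbf 1\{I_k^w(x)=I\}\big].$$
Averaging over a uniform instance $w$ and changing measure,
$$\mathbb E\big[\tfrac12-R(\widehat\pi)\big]=\sum_k\Delta_k\,\mathbb E_0\,\mathbb E_x\Big[\mathbf 1\{k\in S\}\sum_I\widehat\pi(z\in I\mid x)\,F_{k,I}\Big].$$
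The intervals $I$ are disjoint, so the inner sum is at most $(\sum_IF_{k,I}^2)^{1/2}$, whatever policy the learner outputs.

Fix $S\ni k$. The mean of $\sigma_k^w\sigma_k^{w'}\mathbf 1\{I_k^w=I_k^{w'}\}$ over the bits of $x$ equals $\mathbf 1\{w_{\le k}=w'_{\le k}\}$. So the mean of $\sum_IF_{k,I}^2$, over these bits and under $\mathbb E_0$, equals the left side of (8). By Jensen's inequality and (5),
$$\mathbb E\big[\tfrac12-R(\widehat\pi)\big]\le\sum_kv_k\Delta_k\sqrt2\,M_k^{-1/4}\le G/4 .$$
Comparing with (7), some instance $w$ has expected excess risk at least $G/4\ge\tau\epsilon/(4\sqrt2)$. ∎

### A.5 Proofs of Theorem 1 and Corollary 3

Let $\Phi(J)=\Gamma_q(J)\sqrt{C/(NH)}$, which is positive and nondecreasing. If $\Phi(0)>1$, Theorem 6 with $J=0$ gives $\mathfrak R_q\asymp1$, as claimed.

Otherwise, let $J^*$ be the largest $J$ with $\Phi(J)\le2^{-J}$. Theorem 5 at $J^*$ and Theorem 6 at $J^*+1$ give $\mathfrak R_q\asymp2^{-J^*}$. The quantity $2^{-J}+\Phi(J)$ is at most $2\cdot2^{-J^*}$ at $J=J^*$. It is at least $2^{-J^*}$ for $J\le J^*$, and at least $\Phi(J^*+1)>2^{-J^*-1}$ for $J>J^*$. This proves Theorem 1.

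For Corollary 3(a), we have $y_j=\sqrt d\,2^{-\lambda j/2}$. If $q\le2$, comparison with the $\ell_2$ norm gives $\Gamma_q(J)^2\asymp d\min\{J+1,1/\lambda\}$. If $q>2$, the same formula holds because $y_0\le\Gamma_q(J)\le\|y\|_1\lesssim\sqrt d$.

For Corollary 3(b), let $\kappa=p+1/q$. Up to constants depending on $p$ and $q$, we have $y_j\asymp\sqrt d\,2^{(\kappa-1)j/2}$. Hence $\Gamma_q(J)^2/d$ has order
$$1\ \ (\kappa<1),\qquad (J+1)\min\{q,J+1\}\ \ (\kappa=1),\qquad 2^{(\kappa-1)J}\ \ (\kappa>1).$$
Optimizing $J$ in Theorem 1 gives both parts. ∎

### A.6 Proof of Proposition 7

We keep the coordinate $z$ of Appendix A.4 and call $\{0\le z\le\eta\}$ the *strip*. Off the strip, the loss is $1/2$. The logging density is $4/C$ on the rest of $\{-3/2\le z\le1/2\}$, and at most $4/C$ on the strip. This uses probability at most $1/2$, and the remainder is uniform on the other actions. In every context, the learner puts probability at most $2\eta$ on the strip. We call $\frac12-R(\pi)$ the *gain* of $\pi$.

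**(a)** Let $\eta=\frac18n^{-1/(1+p+1/q)}$, and set $\mu=4\eta^{1/q}/C$ on the strip. Contexts are uniform on a grid of spacing $\eta H$ with at least $(\eta H)^{-p}$ points. Draw an independent fair bit $\xi_x$ for each grid point $x$, and let the loss on its strip be $1-\xi_x$.

The map $g(x)=\frac12+\eta H\xi_x$ is $1$-Lipschitz on the grid, so it extends to a member of the class. It has $\mathrm{PL}_q(\pi_g)\le2^{1/q}C/4$ and expected gain $\eta/4$.

The strip at a given context is logged at least once with probability at most $4n\eta^{1+p+1/q}\le1/16$. If it is not logged, then $\xi_x$ is independent of the data, and the learner's expected gain at $x$ is zero. Otherwise the gain at $x$ is at most $\eta$. The expected excess risk is therefore at least $\eta/4-\eta/16$.

**(b)** Let $M=\lceil256\,(n/\ln n)^{1/6}\rceil$ and $\eta=\frac14(1-\cos\frac{2\pi}M)\asymp M^{-2}$. Contexts are uniform on $M$ equally spaced points $x^1,\dots,x^M$ of the unit circle. Set $\mu=4\eta/(MC)$ on the strip.

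In instance $w\in[M]$, the loss on the strip is Bernoulli with mean $1/4$ at $x^w$ and mean $3/4$ at the other contexts. The affine policy
$$g_w(x)=\tfrac12+\tfrac H4\big(\langle x^w,x\rangle-\cos\tfrac{2\pi}M\big)$$
covers the strip at $x^w$ and puts no mass on it at the other contexts. It has $\mathrm{PL}_1\le C/2$ and gain $\eta/(4M)$.

Each context has $\nu=4n\eta^2/M^2$ strip samples in expectation. Since $\eta\le\pi^2/(2M^2)$ and $\ln M\ge\frac1{12}\ln n$, we get $\nu\le\pi^4n/M^6\le\frac38\ln M$. Let $\mathbb E_0$ refer to the instance in which all strip means are $3/4$, and let $L_w$ be the likelihood ratio against it. Then $\mathbb E_0L_w^2\le e^{4\nu/3}\le\sqrt M$.

Under a uniform prior on $w$, the posterior probabilities $P_i$ satisfy
$$\mathbb E\max_iP_i=\tfrac1M\,\mathbb E_0\max_iL_i\le\tfrac1M\Big(\sum_i\mathbb E_0L_i^2\Big)^{1/2}\le M^{-1/4}\le\tfrac14 .$$
At most one $P_i$ exceeds $1/2$. So the learner's expected gain is at most
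$$\frac{2\eta}{4M}\,\mathbb E\sum_i(2P_i-1)_+\le\frac{2\eta}{4M}\,\mathbb E\max_iP_i\le\frac\eta{8M}.$$
The expected excess risk is at least $\eta/(8M)\asymp M^{-3}\asymp\sqrt{(\ln n)/n}$. ∎
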